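# Cartesian $P_*(\kappa)$ Complementarity Problems Have Oracle Complexity Logarithmic in the Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior-point bounds for the Cartesian $P_*(\kappa)$ linear complementarity problem over symmetric cones grow polynomially with the handicap $\kappa$. We prove that, when the linear map is known and the cones are accessed through projections, $O(n^2\log(n\rho(1+\kappa)/\varepsilon))$ projections suffice to reach residual $\varepsilon$, for any number of blocks. Here $n$ is the dimension and $\rho$ bounds the data and some solution. The theorem holds for all closed convex cones, and more generally for block-separable maximal monotone operators given by their resolvents. For operators with bounded domains, a polynomial bound without $\kappa$ holds on the whole Cartesian $P_0$ class. Conversely, every linear map outside that class requires $\Omega(1/\varepsilon)$ resolvent evaluations on some solvable instances. These results count oracle calls only. For running time, we treat symmetric cones of any size when each block is coupled to the others through a bounded number of linear forms. We reduce this case, in randomized polynomial time, to classical $P_*(\kappa)$-LCPs whose order is bounded in terms of the number of blocks.

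**Keywords** Cartesian $P_*(\kappa)$ property · Linear complementarity problem · Symmetric cone · Oracle complexity · Centerpoint theorem · Handicap

## 1 Introduction

The Cartesian $P_*(\kappa)$ property is the standard condition under which interior-point methods (IPMs) solve nonmonotone complementarity problems over symmetric cones. Its price is a factor polynomial in $\kappa$, and $\kappa$ can be exponential in the input length. This paper asks how much of that price is due to the cones.

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$ be a product of Euclidean spaces of total dimension $n$, and let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ be a product of symmetric cones. For a linear map $\mathcal A$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) is

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad\langle x,s\rangle=0.\tag{1}$$

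Put $\gamma=1+4\kappa$ and $\pi(t)=\max\{\gamma t,t\}$, and write $h^\nu$ for the $\nu$-th block of $h$. The map $\mathcal A$ is *Cartesian $P_*(\kappa)$* if

$$\sum_{\nu=1}^N\pi\big(\langle h^\nu,(\mathcal Ah)^\nu\rangle\big)\ge0\quad\text{for all }h\in\mathcal J.\tag{2}$$

It is *Cartesian $P_0$* if every $h\neq0$ has a block with $h^\nu\ne0$ and $\langle h^\nu,(\mathcal Ah)^\nu\rangle\ge0$.

Condition (2) is due to Kojima et al. [1] for scalar blocks, which we call the *classical* case, and to Luo and Xiu [2] in general. Zangiabadi, Sayadi Shahraki and Mansouri [3] gave a large-update IPM for (1) with $O((1+2\kappa)\sqrt r\log r\log(r/\varepsilon))$ iterations, where $r$ is the rank of $\mathcal K$; see also [4]. In the classical case, E.-Nagy and Végh [5] replaced $\kappa$ by its best value under row scaling, and Ma, Végh and Vladu [6] reduced the dependence to $\sqrt{1+\kappa}$. Running time polynomial in $\log\kappa$ is left open there.

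We study (1) within the larger problem

$$-s\in T(x),\qquad s=\mathcal Ax+q,\qquad T=T_1\times\dots\times T_N,\tag{3}$$

where each $T_\nu$ is a maximal monotone operator on $\mathcal J_\nu$. Normal cone operators give (1). Subdifferentials give games with known bilinear interactions and private convex costs and strategy sets. As in operator splitting methods, $\mathcal A$ and $q$ are known, and $T$ is accessed through its resolvent. For a symmetric cone, one resolvent evaluation is one spectral decomposition.

For monotone $\mathcal A$, the ellipsoid method needs on the order of $n^2\log(1/\varepsilon)$ evaluations (cf. [7]). A polynomial algorithm is also known under the weaker Minty condition [8], but even triangular $2\times2$ P-matrices can violate that condition. We obtain the following results, in which $\rho\geq1$ bounds $\|\mathcal A\|$, $\|q\|$ and the norm of some solution $x^*$.

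- For Cartesian $P_*(\kappa)$ maps, $O(n^2\log(n\rho(1+\kappa)/\varepsilon))$ evaluations give residual $\varepsilon$. If the domain of $T$ lies in the ball of radius $\rho$, then $O(n^2N\log(n\rho/\varepsilon))$ evaluations suffice for every Cartesian $P_0$ map (Theorem 2).
- The Cartesian $P_0$ class is the closure of the union of the Cartesian $P_*(\kappa)$ classes. For every linear map outside it, solvable instances of (3) require $\Omega(1/\varepsilon)$ evaluations in the worst case, even with randomization (Theorem 3).
- Suppose that each block of a Cartesian $P_*(\kappa)$-SCLCP interacts with the others through at most $m$ linear forms, with $m$ fixed. Then the problem reduces to classical $P_*(\kappa)$-LCPs of order $O(N^{6m+4})$, in expected time polynomial in the input length, $\log(1+\kappa)$, $\log\rho$ and $\log(1/\varepsilon)$ (Theorem 4).

Apart from the boundary of the $P_0$ class, the first two results identify the linear maps for which (3) has logarithmic oracle complexity. They do not bound the work between queries. The third result does count all the work, apart from solving the classical LCPs.

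The main tool is a centerpoint theorem for Cartesian maps (Theorem 1). The idea of choosing queries by a topological argument, so that every answer discards many candidates, comes from Chen, Li and Yannakakis [9] and Haslebacher et al. [10], who treated $\ell_\infty$- and $\ell_p$-contractions. Our hypotheses supply no contracting norm, because the block that distinguishes two points depends on the pair. Theorems 2 and 3 are a complexity counterpart of the Sandberg–Willson theorem [11], which characterizes $P_0$-matrices by unique solvability with separable increasing nonlinearities.

The reduction uses Clarkson's reweighting [12]. Gärtner et al. [13] applied that technique to generalized P-matrix LCPs with finitely many explicit constraints and a fixed number of blocks. We combine it with a convex lifting in the style of Fitzpatrick [14].

## 2 Preliminaries

### 2.1 Monotone Operators and the Oracle

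By Minty's theorem [15], the resolvent $J=(I+T)^{-1}$ is single-valued and defined everywhere. It acts block by block. The maps $J$, $I-J$ and $R=2J-I$ are nonexpansive on each block, and

$$-s\in T(x)\iff x=J(x-s)\iff x+s=R(x-s).\tag{4}$$

For the normal cone operator of a closed convex cone, $J$ is the projection onto the cone.

A *query* at $u$ returns $J(u)$. The *pair of $u$* is $(x,s)=(J(u),J(u)-u)$, and it satisfies $-s\in T(x)$.

**Definition 1** A pair $(x,s)$ is an *$\varepsilon$-solution* of (3) if $-s\in T(x)$ and $\|s-\mathcal Ax-q\|\le\varepsilon$.

For (1), this means that the cone and complementarity conditions hold exactly, and the linear equation holds up to $\varepsilon$.

Throughout, $0<\varepsilon\le1/2$ and $\rho\ge\max\{1,\|\mathcal A\|,\|q\|\}$. Except in Section 4.2, we assume one of the following, with $\rho$ and, in case (A), $\kappa$ known.

**(A)** $\mathcal A$ is Cartesian $P_*(\kappa)$, and (3) has a solution with $\|x^*\|\le\rho$.

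**(B)** $\mathcal A$ is Cartesian $P_0$, and the domain of $T$ lies in the ball of radius $\rho$ about the origin.

### 2.2 Regularization

Put $\Lambda=2\gamma\rho$ in case (A) and $\Lambda=\rho$ in case (B). Define

$$\delta=\frac{\varepsilon}{2\Lambda},\quad\mathcal A_\delta=\mathcal A+\delta I,\quad F(x)=\mathcal A_\delta x+q,\quad Q_\nu(h)=\langle h^\nu,(\mathcal A_\delta h)^\nu\rangle.$$

**Lemma 1** *For all $h$ we have $\max_\nu Q_\nu(h)\ge\sigma\|h\|^2$, where*

$$\sigma=\frac{\delta}{\gamma N}\ \text{ in case (A)},\qquad\sigma=\frac\delta{2N}\Big(\frac{\delta}{2\rho\sqrt N}\Big)^{2N}\ \text{ in case (B)}.$$

*Proof* Since $\pi(t+a)\ge\pi(t)+a$ for $a\ge0$, condition (2) gives

$$\sum_\nu\pi(Q_\nu(h))\ge\delta\|h\|^2.\tag{5}$$

This proves case (A).

In case (B), let $h\ne0$ and $\theta=\delta/(2\rho\sqrt N)$. Order the blocks so that the norms $a_\nu=\|h^\nu\|$ are nonincreasing, and set $a_{N+1}=0$. Let $j$ be the first index with $a_{j+1}\le\theta a_j$. Then $a_j\ge\theta^N\|h\|/\sqrt N$.

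Let $h'$ keep the first $j$ blocks of $h$ and be zero elsewhere. Then $\|h-h'\|\le\delta a_j/(2\rho)$. The $P_0$ property gives $\nu\le j$ with $\langle h^\nu,(\mathcal Ah')^\nu\rangle\ge0$. Hence

$$Q_\nu(h)\ge\delta a_\nu^2-\tfrac12\delta a_\nu a_j\ge\tfrac12\delta a_j^2\ge\sigma\|h\|^2.\qquad\square$$

Motivated by (4), we put

$$U(x)=x-F(x),\qquad V(x)=x+F(x),\qquad\beta=\frac\sigma{2\rho}.$$

Both $U$ and $V$ are $3\rho$-Lipschitz, and $\beta\le1$.

**Lemma 2** *For any $x,x'$ there is a block $\nu$ with*

$$\|V(x)^\nu-V(x')^\nu\|\ge\|U(x)^\nu-U(x')^\nu\|+\beta\|x-x'\|.$$

*In particular, $V$ is a homeomorphism of $\mathcal J$.*

*Proof* Let $h=x-x'\neq0$, and take $\nu$ from Lemma 1. The squares of the two block norms differ by $4Q_\nu(h)\ge4\sigma\|h\|^2$, while the sum of the norms is at most $6\rho\|h\|$. Dividing gives the inequality. It shows that the affine map $V$ is injective, hence invertible. □

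## 3 A Centerpoint Algorithm for Cartesian Problems

We first prove a fixed point lemma. We apply it to the true operator, and then to the set of oracle answers that would be least informative.

### 3.1 A Fixed Point Lemma

**Lemma 3** *Let $S$ be a set-valued map on $\mathcal J$ with closed graph and nonempty convex values. Suppose that, for some $c\geq0$,*

$$\|v^\nu\|\le\|u^\nu\|+c\quad\text{for all }u,\ \text{all }v\in S(u)\text{ and all }\nu.\tag{6}$$

*Then $V(x)\in S(U(x))$ for some $x$.*

*Proof* Choose a closed ball $\mathcal B$ about the origin whose interior contains $V(x)$ whenever $\|x\|\le(c+2\rho)/\beta$. Choose a closed ball $\mathcal B'$ containing $S(U(V^{-1}z))$ for all $z\in\mathcal B$. Let $\Pi_{\mathcal B}$ be the projection onto $\mathcal B$. By Kakutani's theorem, the map

$$(z,v)\mapsto\{\Pi_{\mathcal B}v\}\times S(U(V^{-1}z))$$

has a fixed point $(z,v)$ in $\mathcal B\times\mathcal B'$.

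Put $x=V^{-1}z$. Since $z=tv$ for some $t\in[0,1]$, inequality (6) gives $\|V(x)^\nu\|\le\|U(x)^\nu\|+c$ for all $\nu$. Lemma 2 with $x'=0$ then gives $\beta\|x\|\le c+2\rho$. Thus $z$ is interior to $\mathcal B$, and $v=z=V(x)$. □

**Lemma 4** *There is a unique $\bar x$ with $-F(\bar x)\in T(\bar x)$, and $\|\bar x\|\le\Lambda$. If*

$$\|\hat x-\bar x\|\le\xi:=\frac{\varepsilon}{12\rho^2},$$

*then the pair of $U(\hat x)$ is an $\varepsilon$-solution of (3).*

*Proof* Existence follows from (4) and Lemma 3 with $S=R$. The difference $h$ of two such points satisfies $Q_\nu(h)\le0$ for all $\nu$, by monotonicity. So Lemma 1 gives uniqueness. These two arguments apply to every block-separable maximal monotone operator.

The norm bound is immediate in case (B). In case (A), put $h=\bar x-x^*$. Monotonicity of $T_\nu$ gives $Q_\nu(h)\le\delta\|h^\nu\|\,\|x^{*\nu}\|$. By (5), $\delta\|h\|^2\le\gamma\delta\rho\|h\|$. Hence $\|\bar x\|\le(1+\gamma)\rho\le\Lambda$.

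The pair of $U(\bar x)$ is $(\bar x,F(\bar x))$, and its residual is $\delta\|\bar x\|\le\varepsilon/2$. Passing to the pair of $U(\hat x)$ moves each component by at most $3\rho\xi$. This changes the residual by at most $6\rho^2\xi=\varepsilon/2$. □

### 3.2 The Centerpoint Theorem

Put $\tau=\beta^2\xi/(7\rho)$. We say that a point $x$ is *compatible* with $(u,v)$ if

$$\|v^\nu-V(x)^\nu\|\le\|u^\nu-U(x)^\nu\|+\tau\quad\text{for all }\nu.\tag{7}$$

Because $R(U(\bar x))=V(\bar x)$, the point $\bar x$ is compatible with every $(u,R(u))$. Condition (7) is not convex in $x$, but it is convex in the answer $v$. This is enough for the following theorem.

**Theorem 1** *Assume (A) or (B), and let $X\subset\mathcal J$ be finite and nonempty. Then at least one of the following holds.*

(i) *There is $u$ such that, for every $v$, more than $|X|/(n+2)$ points of $X$ are incompatible with $(u,v)$.*

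(ii) *There is $\hat x$ such that at least $|X|/(n+2)$ points of $X$ lie within distance $\tau/\beta$ of $\hat x$.*

*Proof* Let $S_0(u)$ be the set of all $v$ for which at most $|X|/(n+2)$ points of $X$ are incompatible with $(u,v)$. Suppose that (i) fails. Then $S_0(u)$ is nonempty for every $u$.

The graph of $S_0$ is a finite union of closed sets. Each $v\in S_0(u)$ satisfies (7) for at least one $x\in X$, so $S_0$ satisfies (6) with a constant depending on $X$. The map $S(u)=\operatorname{conv}S_0(u)$ satisfies (6) as well. Its graph is closed, by Carathéodory's theorem and local boundedness. Lemma 3 therefore gives $\hat x$ with $V(\hat x)\in S(U(\hat x))$.

Write $V(\hat x)$ as a convex combination of $v_0,\dots,v_n\in S_0(U(\hat x))$. At least

$$|X|-(n+1)\frac{|X|}{n+2}=\frac{|X|}{n+2}$$

points of $X$ are compatible with all the pairs $(U(\hat x),v_i)$. By convexity in $v$, these points are compatible with $(U(\hat x),V(\hat x))$. By Lemma 2, each such point $x$ satisfies $\beta\|x-\hat x\|\le\tau$. This is (ii). □

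### 3.3 The Generic Algorithm

Fix orthonormal coordinates. Let $X_0$ be the part of the grid $\zeta\mathbb Z^n$ in the cube $[-2\Lambda,2\Lambda]^n$, where $\zeta=\tau/(6\rho n)$. The algorithm in Fig. 1 keeps the grid points that are compatible with all answers received so far.

> **Centerpoint algorithm**
>
> **Input:** $\mathcal A$, $q$, $\rho$, $\varepsilon$, and $\kappa$ in case (A).
>
> Set $X:=X_0$ and repeat:
>
> 1. If alternative (i) of Theorem 1 holds, choose $u$ as in (i). Otherwise choose $\hat x$ as in (ii), and set $u:=U(\hat x)$.
> 2. Query $J(u)$. If the pair of $u$ is an $\varepsilon$-solution, return it.
> 3. Delete from $X$ all points incompatible with $(u,R(u))$.

**Fig. 1** Algorithm

Step 1 uses no information about $T$ beyond the set $X$. It is a semialgebraic problem, so it can be solved by a finite computation. We do not claim that this computation is efficient.

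## 4 Analysis and Complexity of the Algorithm

### 4.1 Query Bound

**Lemma 5** *The set $X$ never becomes empty. Every iteration that does not stop deletes at least $|X|/(n+2)$ points.*

*Proof* Choose $x^\circ\in X_0$ with $\|x^\circ-\bar x\|\le\tau/(6\rho)$. For all $u$ and $\nu$, nonexpansiveness gives

$$\|R(u)^\nu-V(\bar x)^\nu\|\le\|u^\nu-U(\bar x)^\nu\|.\tag{8}$$

Replacing $\bar x$ by $x^\circ$ changes each side by at most $\tau/2$. So $x^\circ$ is never deleted.

The second claim is immediate under alternative (i). Under (ii), suppose that some $x$ with $\|x-\hat x\|\le\tau/\beta$ is compatible with $(u,R(u))$, where $u=U(\hat x)$. By (7) and the Lipschitz bounds,

$$\|R(u)^\nu-V(\hat x)^\nu\|\le\tau+6\rho\tau/\beta\le\beta\xi\quad\text{for all }\nu.$$

Together with (8), this gives

$$\|V(\hat x)^\nu-V(\bar x)^\nu\|\le\|U(\hat x)^\nu-U(\bar x)^\nu\|+\beta\xi\quad\text{for all }\nu.$$

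By Lemma 2, $\|\hat x-\bar x\|\le\xi$, and by Lemma 4 the algorithm stops. So if it does not stop, it deletes all the points counted in (ii). □

**Theorem 2** *The algorithm in Fig. 1 returns an $\varepsilon$-solution of (3). The number of queries is*

$$O\Big(n^2\log\frac{n\rho(1+\kappa)}\varepsilon\Big)\ \text{ under (A)},\qquad O\Big(n^2N\log\frac{n\rho}\varepsilon\Big)\ \text{ under (B)},$$

*with absolute constants.*

*Proof* By Lemma 5 there are at most $1+(n+2)\ln|X_0|$ queries. The choices of $\zeta,\tau,\beta$ and $\xi$ give

$$\ln|X_0|\le n\ln(1+4\Lambda/\zeta)=O\Big(n\log\frac{n\rho\Lambda}{\sigma\varepsilon}\Big).$$

Substituting $\Lambda$ and the value of $\sigma$ from Lemma 1 gives both bounds. □

### 4.2 A Lower Bound Outside the Cartesian $P_0$ Class

The Cartesian $P_0$ class contains every Cartesian $P_*(\kappa)$ class. It is closed, since its failure at a fixed $h$ is expressed by strict inequalities. If $\mathcal A$ is Cartesian $P_0$, the proof of Lemma 1 shows that $\mathcal A+\delta I$ satisfies (2) for some finite $\kappa$, for every small $\delta>0$. So the Cartesian $P_0$ class is the closure of the union of the Cartesian $P_*(\kappa)$ classes.

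**Theorem 3** *Suppose that $\mathcal A$ is not Cartesian $P_0$, and let $q=0$. Consider the instances of (3) in which every $T_\nu$ is the subdifferential of a closed proper convex function and some solution has $\|x^*\|\le1$. There is $c>0$, depending only on $\mathcal A$ and the block structure, with the following property. If a randomized algorithm makes at most $k$ queries and finds an $\varepsilon$-solution of each such instance with probability at least $1/2$, then $k+1\ge c/\varepsilon$.*

*Proof* Choose a unit vector $h$ with $\langle h^\nu,(\mathcal Ah)^\nu\rangle<0$ for all $\nu$ in $\mathcal I=\{\nu:h^\nu\ne0\}$. For $\nu\notin\mathcal I$, let $T_\nu$ be the normal cone operator of $\{0\}$. For $\nu\in\mathcal I$, put $b^\nu=-(\mathcal Ah)^\nu$ and

$$D_\nu=\frac{b^\nu(b^\nu)^T}{\langle b^\nu,h^\nu\rangle}+I-\frac{h^\nu(h^\nu)^T}{\|h^\nu\|^2}.$$

Then $D_\nu$ is positive definite and $D_\nu h^\nu=b^\nu$. Hence $\mathcal A_{\mathcal I\mathcal I}+\operatorname{diag}(D_\nu)$ is singular. Let $g$ be a unit vector orthogonal to its range.

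Define a reference operator $T^{\rm ref}$ by $T_\nu^{\rm ref}(z)=D_\nu z+2\varepsilon g^\nu$ for $\nu\in\mathcal I$. Whenever $-s\in T^{\rm ref}(x)$, we have $\langle g,\mathcal Ax-s\rangle=2\varepsilon$. So the reference problem has no $\varepsilon$-solution.

Choose smooth functions $\psi_\nu$, supported in a ball of radius $C$ about the origin, with $\nabla\psi_\nu(0)=2g^\nu$ and $\nabla^2\psi_\nu\preceq D_\nu$. Such functions exist for a large $C$ independent of $\varepsilon$, because the dilation $\psi\mapsto C\psi(\cdot/C)$ preserves the gradient at zero and divides the Hessian by $C$. For $t\in[0,1]$ and $\nu\in\mathcal I$, put

$$T^t_\nu(z)=T_\nu^{\rm ref}(z)-\varepsilon\nabla\psi_\nu\Big(\frac{z-th^\nu}\varepsilon\Big).$$

These maps are gradients of convex functions, and $x=th$ solves (3) for $T^t$.

The operators $T^t$ and $T^{\rm ref}$ agree outside

$$E_t=\{x:\ \|x^\nu-th^\nu\|\le C\varepsilon\text{ for some }\nu\in\mathcal I\}.$$

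Thus every $\varepsilon$-solution for $T^t$ has $x\in E_t$. Also, $J^t(u)=J^{\rm ref}(u)$ whenever $J^{\rm ref}(u)\notin E_t$.

Let $a=\min_{\nu\in\mathcal I}\|h^\nu\|$, and draw $t$ uniformly from the multiples of $3C\varepsilon/a$ in $[0,1]$. There are at least $a/(3C\varepsilon)$ of them, and any point lies in at most $N$ of the corresponding sets $E_t$.

Fix the random choices of the algorithm and run it against $T^{\rm ref}$ for at most $k$ queries. The answers and the output, if there is one, meet at most $N(k+1)$ of the sets $E_t$. For every other $t$, the run against $T^t$ is identical and fails. The average success probability is therefore at most $3CN(k+1)\varepsilon/a$, and we may take $c=a/(6CN)$. □

## 5 Reduction to the Classical $P_*(\kappa)$-LCP

We now return to (1) under assumption (A), and count bit operations. The data $\mathcal A,q,\kappa,\rho,\varepsilon$ are rational and written in binary, in orthonormal coordinates. We assume that the identity element and the projection onto each $\mathcal K_\nu$ can be approximated in time polynomial in the input length and the number of bits required. This holds in the usual representations of symmetric cones. The blocks need not be simple.

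**Definition 2** Let $Y_\nu\subset\mathcal J_\nu$ be spanned by the columns of the blocks $\mathcal A_{\nu\mu}$ and the rows of the blocks $\mathcal A_{\mu\nu}$, for $\mu\ne\nu$. The *coupling rank* is $\max_\nu\dim Y_\nu$.

In this section the coupling rank is at most a fixed number $m$, and constants and polynomials may depend on $m$. We apply Sections 2.2 and 3.1 with $\varepsilon/2$ in place of $\varepsilon$.

### 5.1 Coupling Variables

Choose a rational matrix $B_\nu$ with $\|B_\nu\|\le1$ whose rows form a basis of $Y_\nu$. Put $B=\operatorname{diag}(B_\nu)$. For $\mu\ne\nu$ we can write $\mathcal A_{\nu\mu}=B_\nu^TG_{\nu\mu}B_\mu$. By (2), the symmetric part $H_\nu$ of $\mathcal A_{\nu\nu}+\delta I$ satisfies $H_\nu\succeq\delta I$. Define

$$G_{\nu\nu}=(B_\nu H_\nu^{-1}B_\nu^T)^{-1},\qquad A_\nu=\mathcal A_{\nu\nu}+\delta I-B_\nu^TG_{\nu\nu}B_\nu.$$

With $y=Bx$ and $w=Gy$, we have

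$$F(x)^\nu=A_\nu x^\nu+q^\nu+B_\nu^Tw^\nu.\tag{9}$$

**Lemma 6** *Each $A_\nu$ is monotone, and $\max_\nu\langle y^\nu,(Gy)^\nu\rangle\ge\sigma\|y\|^2$ for all $y$.*

*Proof* The minimum of $\langle z,H_\nu z\rangle$ subject to $B_\nu z=y^\nu$ is $\langle y^\nu,G_{\nu\nu}y^\nu\rangle$. This proves the first claim. If every $h^\nu$ is the corresponding minimizer, then $Q_\nu(h)=\langle y^\nu,(Gy)^\nu\rangle$ and $\|h\|\ge\|y\|$. Now apply Lemma 1. □

If $\langle x^\nu,F(x)^\nu\rangle=0$ for all $\nu$, then Lemma 1 gives $\|x\|\le\rho/\sigma$. Fix a rational $\Gamma\ge(1+\|G\|)\rho/\sigma$ of polynomial length. It bounds $\|x\|$, $\|Bx\|$ and $\|GBx\|$ for all such $x$. Put

$$\xi_1=\frac{\delta\xi}{2N\Gamma},\qquad\omega=\frac{\sigma\xi_1^2}2,\qquad\alpha=\frac\omega{4\Gamma},$$

and let $\bar y=B\bar x$ and $\bar w=G\bar y$.

It is enough to approximate $\bar y$. Given $\hat y$, replace the coupling term of block $\nu$ by the constant $\sum_{\mu\ne\nu}B_\nu^TG_{\nu\mu}\hat y^\mu$. This leaves $N$ independent SCLCPs, each strongly monotone with modulus $\delta$. Their joint solution lies within $N\Gamma\|\hat y-\bar y\|/\delta$ of $\bar x$.

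The ellipsoid method computes a point $\tilde x$ within $\xi/2$ of that solution in polynomial time [7, 16]. We evaluate the residual of the pair of $U(\tilde x)$ to within $\varepsilon/4$, and accept if the computed value is at most $3\varepsilon/4$. We call this the *recovery test*. It accepts only $\varepsilon$-solutions. By Lemma 4, it accepts whenever $\|\hat y-\bar y\|\le\xi_1$.

### 5.2 A Convex Lifting of Bounded Dimension

For each block we consider triples $p=(y,w,c)$, where $y$ and $w$ have dimension $\dim Y_\nu$ and $c$ is a scalar. They form a space of dimension at most $d=2m+1$. Define

$$\phi_\nu(z,p)=\|B_\nu z-y\|+\operatorname{dist}(A_\nu z+q^\nu+B_\nu^Tw,\mathcal K_\nu)+\big(\langle z,A_\nu z+q^\nu\rangle-c\big)_+,$$

$$\Phi_\nu(p)=\min\{\phi_\nu(z,p):z\in\mathcal K_\nu,\ \|z\|\le\Gamma\}.$$

By Lemma 6, $\phi_\nu$ is jointly convex. The function $\Phi_\nu$ is convex and 2-Lipschitz. By (9), it vanishes at

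$$\bar p_\nu=(\bar y^\nu,\bar w^\nu,-\langle\bar y^\nu,\bar w^\nu\rangle).$$

Let $P_\nu$ be the grid of mesh $\alpha/(4d)$ in the cube of half-width $2\Gamma^2$ about the origin. It contains a point $p_\nu^\circ$ within $\alpha/4$ of $\bar p_\nu$. A *witness* for $p$ is a rational $z\in\mathcal K_\nu$ with $\phi_\nu(z,p)\le4\alpha$.

**Lemma 7** *Given a rational $p$ in the cube, one can find in polynomial time either a witness for $p$, or a closed halfspace that contains $p$ but not $p^\circ_\nu$.*

*Proof* We use polynomial-time approximate convex minimization over a well-bounded convex body [16, Chapter 4]. An approximate minimizer can be rounded to a rational point of $\mathcal K_\nu$ after adding a small multiple of the identity element. Thus we either find a witness or establish that $\Phi_\nu(p)>3\alpha$.

In the second case, let $t=\alpha/8$ and let $p_t$ minimize $\Phi_\nu(\cdot)+\|\cdot-p\|^2/(2t)$. The vector $a=(p-p_t)/t$ is a subgradient of $\Phi_\nu$ at $p_t$, so $\|a\|\le2$. Consequently

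$$\Phi_\nu(p')\ge\Phi_\nu(p)+\langle a,p'-p\rangle-\alpha/2\quad\text{for all }p'.$$

By strong convexity, we can compute a rational approximation $\tilde a$ for which this inequality holds on the cube with $\alpha$ in place of $\alpha/2$. Then $\Phi_\nu>2\alpha$ on the part of the cube where $\langle\tilde a,p'-p\rangle\ge0$. Since $\Phi_\nu(p_\nu^\circ)\le\alpha/2$, this halfspace omits $p_\nu^\circ$. □

Given finitely many witnesses in each block, let $W$ be the block-diagonal matrix having them as columns. Consider the classical LCP

$$\lambda\ge0,\qquad W^T\mathcal A_\delta W\lambda+W^Tq\ge0,\qquad\lambda^T(W^T\mathcal A_\delta W\lambda+W^Tq)=0.\tag{10}$$

Its matrix is $P_*(\kappa)$, by (5) and the subadditivity of $\pi$. It is the regularized complementarity problem over the cones generated by the witnesses. By the first paragraph of the proof of Lemma 4, it is solvable, and $\hat x=W\lambda$ is the same for all solutions. Taking a basic solution shows that $\hat x$ has polynomial length.

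Put $\hat y=B\hat x$ and $\hat w=G\hat y$, and define

$$\ell_\nu(y,w,c)=c+\langle\hat w^\nu,y\rangle+\langle w,\hat y^\nu\rangle-\langle\hat w^\nu,\hat y^\nu\rangle,\qquad\mathcal H_\nu=\{p:\ell_\nu(p)<-\omega\}.$$

**Lemma 8** *If a witness for $p$ is a column of $W$ in block $\nu$, then $p\notin\mathcal H_\nu$. If the recovery test rejects $\hat y$, then $p_\nu^\circ\in\mathcal H_\nu$ for at least one $\nu$.*

*Proof* For the first claim we omit the block index. Let $z$ be the witness for $p=(y,w,c)$, and let $e_1,e_2,e_3$ be the three terms of $\phi(z,p)$. From (9), (10), $\hat x\in\mathcal K$ and self-duality, we have

$$\langle z,A\hat x+q+B^T\hat w\rangle\ge0,\qquad\langle\hat x,Az+q+B^Tw\rangle\ge-\Gamma e_2.$$

Monotonicity of $A$ gives

$$\langle z,A\hat x\rangle+\langle\hat x,Az\rangle\le\langle z,Az\rangle+\langle\hat x,A\hat x\rangle.$$

Complementarity gives $\langle\hat x,A\hat x+q\rangle=-\langle\hat w,\hat y\rangle$. Adding the first two inequalities and using these two facts, we obtain

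$$\langle z,Az+q\rangle+\langle\hat w,Bz\rangle+\langle w,\hat y\rangle-\langle\hat w,\hat y\rangle\ge-\Gamma e_2.$$

Hence $\ell(p)\ge-\Gamma(e_1+e_2+e_3)\ge-\omega$.

For the second claim, observe that

$$\ell_\nu(\bar p_\nu)=-\langle\hat y^\nu-\bar y^\nu,\hat w^\nu-\bar w^\nu\rangle.$$

Rejection implies $\|\hat y-\bar y\|>\xi_1$. By Lemma 6, $\ell_\nu(\bar p_\nu)<-2\omega$ for some $\nu$. Since $\ell_\nu$ is $2\Gamma$-Lipschitz, $\ell_\nu(p_\nu^\circ)<-2\omega+\Gamma\alpha/2<-\omega$. □

### 5.3 The Reduction and Its Running Time

The algorithm keeps a weight on every point of every grid $P_\nu$. Put $\eta=1/(2N(2d+3))$. Call a sample from $P_\nu$ *accurate* if, for every halfspace, its share of the sample and its share of the weight differ by at most $\eta$. By the Vapnik–Chervonenkis theorem [17], $k=O(N^3)$ independent draws proportional to the weights are accurate with probability at least $1-1/(2N)$.

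A *centerpoint* of a finite multiset $S$ is a point of $\operatorname{conv}S$ such that every closed halfspace containing it contains at least $|S|/(d+1)$ points of $S$. One always exists, by Helly's theorem.

> **Reweighting algorithm**
>
> Give all grid points weight 1, and repeat the following round:
>
> 1. In each block, draw $k$ grid points proportionally to weight. For every part $S$ of this sample that is cut out by an open halfspace and has $|S|\ge2(d+1)\eta k$, compute a centerpoint.
> 2. Apply Lemma 7 to all these centerpoints. If it returns a halfspace, set the weights in that halfspace to zero and end the round.
> 3. Otherwise solve (10) with the witnesses found in this round. Stop if the recovery test accepts $\hat y$.
> 4. If every $\mathcal H_\nu$ carries at most a fraction $1/(2N)$ of the weight of $P_\nu$, double the weights in all the $\mathcal H_\nu$.

**Fig. 2** Reduction

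**Theorem 4** *Fix $m$. Consider rational instances of (1), represented as above, that satisfy (A) and have coupling rank at most $m$. The algorithm in Fig. 2 finds a rational vector whose pair is an $\varepsilon$-solution. It runs in expected time polynomial in the binary length of $(\mathcal A,q,\kappa,\rho,\varepsilon)$, given an oracle for solvable classical $P_*(\kappa)$-LCPs of order $O(N^{6m+4})$.*

*Proof* Halfspaces cut out $O(k^d)$ parts of a sample. So (10) has order $O(Nk^d)=O(N^{6m+4})$.

Consider the potential

$$\Psi=\prod_{\nu=1}^N\frac{\text{weight of }p_\nu^\circ}{\text{total weight of }P_\nu}\le1.$$

Initially $\log(1/\Psi)$ is polynomial in the input length. Step 2 never decreases $\Psi$, by Lemma 7. When Step 4 doubles weights, Lemma 8 shows that $\Psi$ is multiplied by at least

$$2\Big(1+\frac1{2N}\Big)^{-N}>1.2\ge1+\eta.$$

With probability at least $1/2$, all $N$ samples of a round are accurate. Suppose that they are, and that the round does not stop. There are two cases.

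If Step 2 finds a halfspace, that halfspace contains a centerpoint, and hence at least $2\eta k$ sample points. It therefore carries at least a fraction $\eta$ of the weight, and $\Psi$ is multiplied by at least $1+\eta$.

Otherwise $\mathcal H_\nu$ contains none of the centerpoints of block $\nu$, by Lemma 8. It then contains fewer than $2(d+1)\eta k$ sample points, since a centerpoint of those points would lie in $\mathcal H_\nu$. Its share of the weight is at most $(2d+3)\eta=1/(2N)$. So Step 4 doubles the weights.

In both cases $\Psi$ is multiplied by at least $1+\eta$. Hence there are only polynomially many accurate rounds. The total number of rounds is dominated by a sum of that many geometric variables of mean 2.

It remains to implement a round. The weights are constant on the faces of the arrangement of all hyperplanes used so far. In fixed dimension, this arrangement has polynomially many faces. Barvinok's algorithm [18] counts the lattice points of a rational polytope of fixed dimension in polynomial time. We can therefore compute the weight of any halfspace, and we can sample by bisecting the coordinates.

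A centerpoint of $S$ is found by linear programming. It suffices to take a common point of the convex hulls of the polynomially many parts of $S$ that are cut out by open halfspaces and have more than $d|S|/(d+1)$ points.

All numbers in (10) are computed from the input and the current sample of grid points, so their lengths do not grow from round to round. Each round thus takes expected time polynomial in the input length and the number of earlier rounds. □

**Corollary 1** *Under the assumptions of Theorem 4, the following hold.*

(i) *The Cartesian $P_*(\kappa)$-SCLCP is fixed-parameter tractable in the number of blocks. An $\varepsilon$-solution can be found in expected time $2^{O(N^{6m+4})}$ times a polynomial in the input length whose degree depends only on $m$.*

(ii) *If the classical $P_*(\kappa)$-LCP can be solved in time polynomial in its length and $\log(1+\kappa)$, then an $\varepsilon$-solution of (1) can be found in expected polynomial time for any number of blocks.*

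*Proof* For (i), solve (10) by trying every complementary support, with one linear program for each. Statement (ii) follows directly from Theorem 4. □

*Remark 1* The coupling rank never exceeds the largest block dimension. So Theorem 4 covers arbitrary couplings among any number of cones of bounded dimension, such as $3\times3$ semidefinite blocks or copies of the exceptional cone. It also covers semidefinite blocks of any size that interact through a bounded number of linear forms each.

## 6 Concluding Remarks

In the resolvent model, the Cartesian $P_*(\kappa)$ property gives the query bound that the ellipsoid method gives for monotone problems, with $\kappa$ appearing only inside the logarithm. No linear map outside the closure of these classes admits a logarithmic bound. For bounded coupling rank, any obstacle to running time polynomial in $\log\kappa$ is already present in the classical LCP.

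We have not obtained a polynomial-time algorithm for the classical problem, and Theorem 2 by itself says nothing about running time over a known symmetric cone. Two questions seem natural. The first is whether Theorem 4 remains true for large semidefinite blocks with unrestricted coupling. The second is whether the factor $n^2$ in Theorem 2 can be lowered to $n$, as the method of centers of gravity achieves in convex optimization.
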